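# Uniform Gaussian approximation in density estimation for subordinated Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel density estimate of $Y_n=G(X_n)$, where $\{X_n\}$ is a stationary Gaussian sequence whose correlations tend to zero. The filter $G$ is locally Lipschitz, and the density is estimated on a compact set having a neighbourhood with bounded inverse image on which the density is continuous and positive. For Lipschitz kernels of compact support, we subtract finitely many Hermite terms from the estimate and approximate the rest by the Gaussian process of the independent case, with an explicit error bound over all rectangles. If some power of the correlations is summable, the bound holds for any number of points at once. It then tends to zero when $h\to0$ and $Nh$ exceeds a fixed power of $\log N$, for sample size $N$ and bandwidth $h$. We deduce a necessary and sufficient condition for the usual $\sqrt{Nh}$ central limit theorem. Under further regularity and regularly varying correlations, we also find the limit laws of the maximal deviation.

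*Keywords:* Long-range dependence; Kernel density estimator; Instantaneous filter; High-dimensional central limit theorem; Maximal deviation

*AMS classification:* Primary 62G07, 62G20; secondary 60F05, 60G15

## 1. Introduction

For independent data, a kernel density estimate is approximately Gaussian both at fixed points and as a whole curve. The second property underlies confidence bands (Bickel and Rosenblatt, 1973), and much less is known about it under long-range dependence. Let $\{X_n\}$ be a stationary sequence of jointly Gaussian standard variables with correlations $r(n)$. The standard long-memory example is

$$r(n)=|n|^{-\alpha}L(|n|),\qquad n\ne0,\quad 0<\alpha<1,\tag{1.1}$$

with $L$ slowly varying. One observes $Y_n=G(X_n)$ and estimates its density $f$ by

$$\hat f_N(y)=\frac1{Nh}\sum_{n=1}^NK\Big(\frac{y-Y_n}{h}\Big).$$

Put

$$S(y)=\sqrt{Nh}\,\big(\hat f_N(y)-E\hat f_N(y)\big),\qquad R_k=\sum_{|n|<N}|r(n)|^k .$$

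The main result of Ho (1996, Theorem 1) concerns a fixed number of points. It says that $S$ has there the same Gaussian limit as for independent data if $r(n)\to0$, $Nh\to\infty$ and $hR_k\to0$, where $k$ is the Hermite rank at those points. His Theorem 2 gives limits driven by a single Hermite term when $hR_k\to\infty$. No rate is obtained, and the intermediate case is left open.

We strengthen his Theorem 1 as follows, under the conditions on $G$ and $K$ listed in Section 2.

Theorem 1 below bounds the error of Gaussian approximation by a power of $hR_k+(Nh)^{-1}$. Here $k$ is any integer, once the Hermite terms of order below $k$ are subtracted. If $\sum|r(n)|^k<\infty$, arbitrarily many points cost only a power of $\log(1/h)$. The subtracted terms are approximately independent of the Gaussian part as long as their variance is well below $1/h$.

Theorem 2 replaces Ho's sufficient condition by one that is necessary and sufficient, for every sequence with $r(n)\to0$ and all bandwidths with $h\to0$, $Nh\to\infty$. Theorem 3 applies Theorem 1 to the maximal deviation.

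Among earlier results, Csörgő and Mielniczuk (1995) proved uniform weak convergence in the present model for large bandwidths, where the Gaussian part is negligible. Wu and Mielniczuk (2002) described the pointwise limits for linear processes, and Csörgő and Mielniczuk (1999) treated a similar dichotomy in regression. Basse-O'Connor and Kramer-Bang (2025) bound the distance over rectangles for sums of functions of a Gaussian sequence. They need rapidly decaying Hermite coefficients and, under (1.1), $\alpha>2/3$. The coefficients of a shrinking kernel do not decay uniformly in $h$.

The closest uniform result is Theorem 2.3 of Liu and Wu (2010), on the maximal deviation for long-memory linear processes. They find a Gumbel limit for small bandwidths and a half-normal limit for large ones, with a gap between the two ranges. For $h$ a power of $N$, their Gumbel limit requires $\alpha>\sqrt3-1$. Their innovations need not be Gaussian, so neither result contains the other.

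We assume no innovations and no spectral density. In this generality the classical route through strong approximation is closed: Example 2 gives a sequence to which Theorem 1 applies, although $S$ cannot be coupled closely with its Gaussian approximation. We use instead a martingale along a Brownian motion that ends at the whole sample.

Martingale embeddings were used for central limit theorems by Eldan et al. (2020). The smoothing argument for rectangles is due to Chernozhukov et al. (2013, 2017); see Fang and Koike (2021) for its use with random covariance matrices. Lemma 1 is a version with explicit constants of the moment bound of Taqqu (1977), on which Ho's proof also rests. The main new step is the concentration of the quadratic variation at each spatial scale (Lemma 2).

Section 2 contains the theorems and examples, and Section 3 the proofs.

## 2. Main theorems

We use the following conditions.

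**(A1)** $r(n)\to0$ as $n\to\infty$.

**(A2)** $G$ is locally Lipschitz. The set $I$ is a finite union of compact intervals, which may be points. It lies in a bounded open set $U$ such that $G^{-1}(U)$ is bounded and $Y_0$ has on $U$ a continuous density $f$, bounded away from $0$ and $\infty$.

**(A3)** $K$ is bounded and measurable, has compact support, and $\int K=1$.

**(A4)** $K$ is Lipschitz.

Condition (A1) implies $r_*=\sup_{n\ne0}|r(n)|<1$. We always take $h$ so small that $y-h\operatorname{supp}K\subset U$ for $y\in I$.

Let $H_j$ be the Hermite polynomials and set

$$w_y(x)=K\Big(\frac{y-G(x)}h\Big),\qquad a_j(y)=Ew_y(X_0)H_j(X_0).$$

Then $S$ has the orthogonal expansion

$$S(y)=\sum_{j\ge1}S_j(y),\qquad S_j(y)=\frac{a_j(y)}{j!\sqrt{Nh}}\sum_{n=1}^NH_j(X_n).$$

Write $D_k=\sum_{1\le j<k}S_j$, so that $D_1=0$.

**Proposition 1.** *Assume (A1) and (A2), and let $K$ be bounded and measurable with compact support. Uniformly in $y\in I$ and $j\geq1$,*

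$$|a_j(y)|\le Ch\sqrt{j!},\qquad E\sup_{I}S_j^2\le ChR_j,\tag{2.1}$$

*and for each $k\ge1$,*

$$\operatorname{Var}\big(S(y)-D_k(y)\big)=\int K^2(u)f(y-hu)\,du+O(hR_k).\tag{2.2}$$

Let $\beta$ be a Brownian motion on the line, independent of $\{X_n\}$. The Gaussian process of the independent case is

$$W(y)=h^{-1/2}\int K\Big(\frac{y-x}h\Big)\sqrt{f(x)}\,d\beta(x).$$

For processes $\xi,\xi'$ on $I$, define

$$d_m(\xi,\xi')=\sup\Big|P\big(z_i^-\le\xi(y_i)\le z_i^+,\ i\le m\big)-P\big(z_i^-\le\xi'(y_i)\le z_i^+,\ i\le m\big)\Big|,$$

the supremum being over all $y_1,\dots,y_m\in I$ and $z_i^\pm\in[-\infty,\infty]$. Put $d_\infty=\sup_md_m$. For continuous processes, $d_\infty$ bounds the difference between the probabilities of staying in any given band over $I$.

Let $q\ge2$ be the least even integer not below $\log\min(m,1/h)$, and put

$$T=\#\Big\{n\in\mathbb Z:|r(n)|>\frac{1-r_*}{8q}\Big\},\qquad \varepsilon=hR_k+\frac1{Nh},\qquad v=\sup_{y\in I}\operatorname{Var}D_k(y).$$

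**Theorem 1.** *Assume (A1)–(A4) and let $k\ge1$. There are constants $c$, depending only on $k$, and $C,h_0>0$, depending only on $k,r_*,G,K,I,U$, such that for all $N$, all $h\le h_0$ and all $1\le m\le\infty$,*

$$d_m(S-D_k,\,W)\le C(qT)^c\,\varepsilon^{1/(6k)},\tag{2.3}$$

$$d_m(S,\,W+D_k)\le C(qT)^c\big(\varepsilon^{1/(6k)}+(hv)^{1/3}\big).\tag{2.4}$$

**Remark 1.** For fixed $m$, both $q$ and $T$ are bounded. The bound (2.3) then tends to zero under Ho's two conditions $hR_k\to0$ and $Nh\to\infty$. If $\sum_n|r(n)|^k<\infty$, then $T=O(q^k)$ and $R_k=O(1)$, so

$$d_\infty(S-D_k,W)=O\Big((\log 1/h)^{c(k+1)}\Big(h+\frac1{Nh}\Big)^{1/(6k)}\Big).\tag{2.5}$$

Under (1.1) this holds for any $k>1/\alpha$. We do not claim that the exponents are optimal.

The independence expressed by (2.4) needs $hv$ to be small. Since $v\le ChR_1$, under (1.1) it reaches bandwidths of any polynomial order below $N^{-(1-\alpha)/2}$, whereas Ho's condition for rank one stops at $N^{-(1-\alpha)}$. The bound (2.3) has no such restriction.

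**Theorem 2.** *Assume (A1)–(A3) with $I=\{y_1,\dots,y_m\}$, the points being distinct. There is an integer $k_0$, depending only on $G$, $K$ and $y_1$, such that if $k\ge k_0$, $h\to0$ and $Nh\to\infty$, the following are equivalent.*

(i) $(S(y_1),\dots,S(y_m))\xrightarrow{d}N\big(0,\ \int K^2\cdot\operatorname{diag}\{f(y_1),\dots,f(y_m)\}\big)$.

(ii) $\operatorname{Var}S(y_i)\to f(y_i)\int K^2$ *for each $i$.*

(iii) *For each $i$,*
$$\operatorname{Var}D_k(y_i)=\frac1{Nh}\sum_{j=1}^{k-1}\frac{a_j^2(y_i)}{j!}\sum_{n,n'=1}^Nr^j(n-n')\to0 .$$

*If $j\ge2$ is even and $\liminf_{h\to0}|a_j(y_1)|/h>0$, one may take $k_0=j+1$.*

**Remark 2.** Theorem 2 contains Theorems 1 and 3 of Ho (1996). He takes $G$ continuously differentiable and $f$ continuous on the line. A critical point of $G$ would make $f$ unbounded, so $G$ is strictly monotone, and (A2) holds at any points where $f>0$. His bandwidth conditions give (ii) by (2.2). His assumptions on joint densities are not needed.

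**Example 1.** Let $G(x)=x$, $h\to0$ and $Nh\to\infty$.

(a) Let $r(n)=(1+|n|)^{-\alpha}\cos n$ with $1/2<\alpha<1$. Then $R_2=O(1)$ and $\sum_{n,n'\le N}r(n-n')=O(N)$. Hence (i) holds for all such bandwidths.

(b) Assume (1.1), $I=\{0\}$ and $\int uK(u)\,du\ne0$. Then $|a_1(0)|\asymp h^2$ and $|a_2(0)|\asymp h$. Hence (i) holds if and only if $h^3R_1+hR_2\to0$.

In both cases Ho's condition at a point of rank one is $hR_1\to0$, with $R_1$ regularly varying of index $1-\alpha$ up to constant factors.

Now let $I$ be an interval of length $|I|>0$, and put

$$\Delta_N=\sup_{y\in I}\frac{|S(y)|}{(f(y)\int K^2)^{1/2}},\qquad A_N=\Big(2\log\frac{|I|}h\Big)^{1/2},\qquad B_N=A_N+\frac1{A_N}\log\frac{\|K'\|_2}{2\pi\|K\|_2}.$$

Let $g_j(y)=f(y)E[H_j(X_0)\mid Y_0=y]$, and let $\kappa$ be the least $j\ge1$ for which $g_j$ does not vanish almost everywhere on $U$. It is finite, because the conditional laws have bounded support and so cannot have Gaussian moments.

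Under (1.1) with $\kappa\alpha<1$, set

$$s_N^2=\frac hN\sum_{n,n'=1}^Nr^\kappa(n-n')\sim\frac{2hN^{1-\kappa\alpha}L^\kappa(N)}{(1-\kappa\alpha)(2-\kappa\alpha)},\qquad \psi(y)=\frac{g_\kappa(y)}{(\kappa!\,f(y)\int K^2)^{1/2}} .$$

In this case $\sum_{n\le N}H_\kappa(X_n)$, divided by its standard deviation, converges in law to a Hermite variable $Z_\kappa$ of unit variance (Dobrushin and Major, 1979; Taqqu, 1979).

**Theorem 3.** *Assume (A1)–(A4), with $I$ an interval of positive length and $f$ Hölder continuous on $U$. Suppose that $\sum_n|r(n)|^k<\infty$ for some $k$, that $h\to0$, and that $Nh\ge(\log N)^{c_1}$, where $c_1$ is a sufficiently large constant depending only on $k$.*

(a) *If $hR_\kappa\log(1/h)\to0$, then*
$$P\big(A_N(\Delta_N-B_N)\le x\big)\to\exp(-2e^{-x}).\tag{2.6}$$

*Suppose in addition that (1.1) holds with $\kappa\alpha<1$, and that $g_\kappa$ is continuous on $U$ and not identically zero on $I$.*

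(b) *If $s_NA_N\to\gamma\in[0,\infty)$, then*
$$P\big(A_N(\Delta_N-B_N)\le x\big)\to E\exp\Big(-\frac{2e^{-x}}{|I|}\int_I\cosh\big(\gamma\psi(y)Z_\kappa\big)\,dy\Big).$$

(c) *If $s_NA_N\to\infty$, then $(\Delta_N-B_N)/s_N\xrightarrow{d}|Z_\kappa|\max_I|\psi|$.*

*Under these additional assumptions, the condition in (a) is necessary for (2.6).*

**Remark 3.** When $1/A_N\ll s_N\ll1$, the finite-dimensional limits are those of independent data, while the maximal deviation already has a Hermite limit. Randomly shifted Gumbel laws such as the one in (b) go back to Mittal and Ylvisaker (1975).

In Ho's intermediate case $s_N\to s\in(0,\infty)$, under the assumptions of (b) on $r$ and $g_\kappa$, (2.4) and (3.12) below give the joint limit $(f(y_i)\int K^2)^{1/2}(\zeta_i+s\psi(y_i)Z_\kappa)$ at distinct points. Here the $\zeta_i$ are independent standard normal variables, independent of $Z_\kappa$.

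**Example 2.** Take $G(x)=x$, $I=[0,1]$, $h=N^{-4/5}$, and $K$ satisfying (A3) and (A4). There is a sequence with $r(n)=O(n^{-2/9})$ for which $d_\infty(S,W)\to0$, while $\sup_I|S-W'|\to\infty$ in probability for every coupling of $S$ with a copy $W'$ of $W$. Thus Theorem 1 cannot be strengthened to a strong approximation.

## 3. Proofs

Constants $C$ may change from line to line. The symbol $\Lambda$ denotes any quantity $C(qT)^c$ with $C$ and $c$ as in Theorem 1.

For $F$ of polynomial growth, let $F^{[d]}$ be $F$ with its Hermite terms of degree below $d$ removed, including the constant. Let $\nu(dx)=(2\pi)^{-1/2}e^{-x^2/4}dx$. Cramér's inequality $|H_j(x)|\le\sqrt{j!}\,e^{x^2/4}$ (Indritz, 1961) gives

$$|EF(X_0)H_j(X_0)|\le\sqrt{j!}\int|F|\,d\nu.\tag{3.1}$$

We also use hypercontractivity: a polynomial $Q$ of degree $d$ in Gaussian variables satisfies $\|Q\|_p\le(p-1)^{d/2}\|Q\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5).

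For $0<b\le1$, let $\mathcal W(b)$ be the class of functions with $|u|\le1$ and $\int|u|\,dx\le b$. Since $\|H_j\|_{L^l(\nu)}\le Cl^{k/2}$ for $j\le k$, (3.1) shows that

$$\int|u^{[d]}|^l\,d\nu\le(Cl^{k/2})^l\,b\qquad(u\in\mathcal W(b),\ d\le k+1,\ l\ge1).\tag{3.2}$$

**Proof of Proposition 1.** The set $\{w_y\ne0\}$ has Gaussian measure $O(h)$ and lies in a fixed bounded set. So it has Lebesgue measure $O(h)$. Under (A4), $w_y$ is also Lipschitz with constant $C/h$, and $w_y'=0$ almost everywhere off this set. Thus

$$w_y\in C\,\mathcal W(h),\qquad\text{and, under (A4),}\qquad w_y'\in Ch^{-1}\mathcal W(h).\tag{3.3}$$

The first bound in (2.1) follows from (3.1). The second follows from the first and $EH_j(X_n)H_j(X_{n'})=j!\,r^j(n-n')$.

The variance in (2.2) equals

$$\frac1{Nh}\sum_{j\ge k}\frac{a_j^2(y)}{j!}\sum_{n,n'}r^j(n-n').$$

The terms with $n=n'$ contribute $h^{-1}Ew_y^2(X_0)+O(h)$. The others contribute at most $Ch\sum_{0<|n|<N}\sum_{j\ge k}|r(n)|^j\le ChR_k/(1-r_*)$. □

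The proof of Theorem 1 needs two lemmas.

**Lemma 1.** *Let $p\ge2$ and $d\geq1$ be integers. Let $\mathcal S\subset\{1,\dots,N\}$ satisfy $|r(n-n')|\le1/(4p)$ for distinct $n,n'\in\mathcal S$. Let $F_1,\dots,F_p$ have polynomial growth, with $F_i=F_i^{[d]}$ and $\int|F_i|^l\,d\nu\le A^lb$ for $1\le l\le p$. Then*

$$\sum_{n_1,\dots,n_p\in\mathcal S}\Big|E\prod_{i=1}^pF_i(X_{n_i})\Big|\le\big(2Ap^{2+d/2}\big)^p\,(1+Nb+Nb^2R_d)^{p/2}.$$

*Proof.* Group the tuples by the partition of $\{1,\dots,p\}$ that records equal indices. There are at most $p^p$ partitions. The partition with one block contributes at most $NA^pb$, so fix one with $e\ge2$ blocks, of which $s$ are singletons.

For a block $a$, let $\tilde F_a=\prod_{i\in a}F_i$, let $n_a$ be its index, and put $\rho_a=\max_{a'\ne a}|r(n_a-n_{a'})|$. By Hölder's inequality, $\int|\tilde F_a|\,d\nu\le A^{|a|}b$.

The correlation matrix of $(X_{n_a})$ has eigenvalues in $[3/4,5/4]$. Its density relative to the standard Gaussian measure is therefore square integrable. Hence $E\prod_a\tilde F_a(X_{n_a})$ is a continuous multilinear form on Gaussian $L^2$, and we may insert the Hermite expansions.

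In the diagram formula, an edge between $a$ and $a'$ has weight at most $(\rho_a\rho_{a'})^{1/2}$ in absolute value. The number of diagrams with degrees $(j_a)$ is $E\prod_aH_{j_a}(X_0)$. By Hölder's inequality and hypercontractivity, it is at most $\prod_ap^{j_a/2}\sqrt{j_a!}$. Thus

$$\Big|E\prod_aH_{j_a}(X_{n_a})\Big|\le\prod_a(p\rho_a)^{j_a/2}\sqrt{j_a!}.$$

For a singleton only degrees $j_a\ge d$ occur. Using (3.1) and $p\rho_a\le1/4$, we get

$$\Big|E\prod_a\tilde F_a(X_{n_a})\Big|\le A^p(2b)^e\prod_{a\text{ singleton}}(p\rho_a)^{d/2}.\tag{3.4}$$

For each singleton $a$, choose a block $\pi(a)\ne a$ attaining $\rho_a$. There are at most $p^p$ maps $\pi$. Fix one, and sum $\prod_a|r(n_a-n_{\pi(a)})|^{d/2}$ over all indices in $\{1,\dots,N\}$, as follows.

First sum successively over singletons to which no remaining arrow $a\to\pi(a)$ points. Each costs at most $(NR_d)^{1/2}$, by Cauchy–Schwarz. What remains are the larger blocks, each costing $N$, and disjoint cycles of singletons. With $Q$ the symmetric matrix $(|r(n-n')|^{d/2})$, a cycle of length $l\ge2$ costs

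$$\operatorname{tr}Q^l\le(\operatorname{tr}Q^2)^{l/2}\le(NR_d)^{l/2}.$$

The partition therefore contributes at most $(2Ap^{1+d/2})^p(Nb)^{e-s}(Nb^2R_d)^{s/2}$. Since $2(e-s)+s\le p$, the lemma follows. □

**Lemma 2.** *Let $q\ge2$ be even, with $T$ defined from $q$ as in Section 2. Let $1/N\le b\le1/R_k$ and $u_1,u_2\in\mathcal W(b)$. Put $F_i=u_i^{[k]}$ and $\theta=bR_k+(Nb)^{-1}$. Then*

$$\Big\|\sum_{n=1}^Nu_1^{[d]}(X_n)\Big\|_q\le\Lambda\sqrt{Nb}\qquad(d=k,\ k+1),\tag{3.5}$$

$$\Big\|\sum_{n,n'=1}^Nr(n-n')F_1(X_n)F_2(X_{n'})-N\,EF_1(X_0)F_2(X_0)\Big\|_q\le\Lambda Nb\,\theta^{1/(2k)}.\tag{3.6}$$

*Proof.* Call distinct $n,n'\le N$ *neighbours* if $|r(n-n')|>(1-r_*)/(8q)$. Each index has fewer than $T$ neighbours. Greedy colouring with $T^2$ colours gives classes in which no two indices are neighbours or share a neighbour. Lemma 1 applies to each class with any $p\le2q$. Together with (3.2) and Minkowski's inequality, it gives (3.5).

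For (3.6), note that $\theta\le2$. We treat separately the diagonal, the pairs of neighbours, and the other pairs.

*The diagonal.* By (3.2), the centred function $F_1F_2-EF_1F_2$ satisfies the hypothesis of Lemma 1 with $p=q$, $d=1$ and $A=Cq^k$. Its sum over $n$ therefore has $L^q$ norm at most

$$\Lambda(Nb+Nb^2R_1)^{1/2}=\Lambda Nb\Big(\frac1{Nb}+\frac{R_1}N\Big)^{1/2}.$$

Hölder's inequality gives $R_1/N\le2(R_k/N)^{1/k}$, and $R_k/N=(bR_k)/(Nb)\le\theta$. So the diagonal obeys (3.6).

*A counting bound.* Let $0\le\omega(n,n')\le1$ be symmetric and zero on the diagonal, with row sums at most $R_k$. We claim that

$$\Big\|\sum_{n,n'}\omega(n,n')\,|F_1(X_n)F_2(X_{n'})|\Big\|_q\le\Lambda(1+Nb^2R_k)=\Lambda Nb\,\theta.\tag{3.7}$$

At the cost of a factor $T^4$, restrict $n$ and $n'$ each to one colour class. An index in the union of the two classes has at most one neighbour in that union. The correlation matrix of $e\le2q$ distinct such indices thus has absolute off-diagonal row sums at most $r_*+(1-r_*)/4$. Its eigenvalues lie in $[3(1-r_*)/4,\,2]$, so the joint law is at most $C^e\nu^{\otimes e}$.

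Expand the $q$th power in (3.7) and fix one of the at most $(2q)^{2q}$ patterns of coincidences. The pattern defines a multigraph with $q$ edges, $e$ vertices and $l$ components. Each component has at least two vertices, so $l\le q$ and $e-l\ge l$.

By (3.2), each expectation is at most $\Lambda^qb^e$. Summing the weights along a spanning forest gives at most $N^lR_k^{e-l}$. Since $bR_k\le1$,

$$b^eN^lR_k^{e-l}=(Nb)^l(bR_k)^{e-l}\le(Nb^2R_k)^l\le(1+Nb^2R_k)^q .$$

This proves (3.7).

*Neighbours.* Take $\omega=1/T$ on pairs of neighbours and $\omega=0$ elsewhere. Since $R_k\ge1$, (3.7) shows that these pairs contribute at most $\Lambda Nb\theta$.

*The other pairs.* Mark the indices independently with probability $1/(2T)$, independently of $\{X_n\}$. Let $\mathcal S$ consist of the marked indices that have no marked neighbour. For distinct non-neighbours,

$$p_{nn'}=P(n,n'\in\mathcal S)\ge(2T)^{-2}\Big(1-\frac1{2T}\Big)^{2T}\ge(4T)^{-2}.$$

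The sum over such pairs is the average over $\mathcal S$ of

$$Q_{\mathcal S}=\sum_{n\ne n'\in\mathcal S}p_{nn'}^{-1}\,r(n-n')F_1(X_n)F_2(X_{n'}).$$

Fix $\mathcal S$. For a tuple $\mathbf n=(n_i,n_i')_{i\le q}$ in $\mathcal S$ with $n_i\ne n_i'$, put

$$\rho(\mathbf n)=\prod_i|r(n_i-n_i')|,\qquad \mu(\mathbf n)=\Big|E\prod_iF_1(X_{n_i})F_2(X_{n_i'})\Big|.$$

Lemma 1 with $p=2q$ and $d=k$ gives $\sum\mu\le(\Lambda Nb)^q$. The bound (3.7), with $\omega=|r|^k$ off the diagonal, gives $\sum\rho^k\mu\le(\Lambda Nb\theta)^q$. By Hölder's inequality,

$$EQ_{\mathcal S}^q\le(4T)^{2q}\sum\rho\mu\le(4T)^{2q}\Big(\sum\rho^k\mu\Big)^{1/k}\Big(\sum\mu\Big)^{1-1/k}\le\big(\Lambda Nb\,\theta^{1/k}\big)^q.$$

Averaging over $\mathcal S$ with Minkowski's inequality completes the proof. □

**Proof of Theorem 1.** We may assume that $m$ is finite and $\varepsilon\le1/2$. Write $D=D_k$, and put

$$\sigma_0=h/\sqrt\varepsilon,\qquad t_0=1-\sigma_0^2.$$

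Since $h\le\varepsilon$, we have $\sigma_0^2\le h\le1/2$. Every $b\in[h,\sigma_0]$ satisfies $1/N\le b\le1/R_k$ and

$$bR_k+(Nb)^{-1}\le\varepsilon b/h.$$

*Step 1: a martingale.* Let $B(t)$, $0\le t\le1$, be a Brownian motion in $\mathbb R^N$, independent of $W$, with $\operatorname{Cov}(B_n(t),B_{n'}(t))=t\,r(n-n')$ and $B_n(1)=X_n$. Let $\mathcal F_t$ be its filtration. The vector $X^t=B(t)/\sqrt t$ has the law of $(X_1,\dots,X_N)$.

Define $P_tF(x)=EF(\sqrt t\,x+\sqrt{1-t}\,X_0)$. Then $E[F(X_n)\mid\mathcal F_t]=P_tF(X_n^t)$ and $P_tH_j=t^{j/2}H_j$. In particular $P_t$ commutes with $F\mapsto F^{[d]}$. Also $(w_y^{[k+1]})'=(w_y')^{[k]}$.

Consider the martingale

$$M_y(t)=(Nh)^{-1/2}\sum_n(P_tw_y)^{[k+1]}(X_n^t),\qquad M_y(1)=S(y)-D(y)-S_k(y).$$

With $F_{y,t}=(P_tw_y')^{[k]}$, Itô's formula gives $dM_y=(Nh)^{-1/2}\sum_nF_{y,t}(X_n^t)\,dB_n$. Hence $d\langle M_y,M_z\rangle=\Gamma_{yz}(t)\,dt$, where

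$$\Gamma_{yz}(t)=\frac1{Nh}\sum_{n,n'}r(n-n')F_{y,t}(X_n^t)F_{z,t}(X_{n'}^t).$$

We compare $\Gamma$ with the deterministic nonnegative definite kernel

$$\Sigma_{yz}(t)=h^{-1}EF_{y,t}(X_0)F_{z,t}(X_0).$$

*Step 2: the quadratic variation.* For $t\in[t_0,1)$, let $\sigma=\sqrt{1-t}$ and $b=\max(h,\sigma)$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The function $P_tw_y'$ is $w_y'*\phi_\sigma=w_y*\phi_\sigma'$, evaluated at $\sqrt t\,x$. By (3.3),

$$\|P_tw_y'\|_\infty\le C\min(1/h,\,h/\sigma^2),\qquad\int|P_tw_y'|\,dx\le C\min(1,\,h/\sigma).$$

That is, $P_tw_y'\in Chb^{-2}\,\mathcal W(b)$. So (3.6) gives

$$\|\Gamma_{yz}(t)-\Sigma_{yz}(t)\|_q\le\Lambda\,hb^{-3}(\varepsilon b/h)^{1/(2k)}.$$

Let $\mathcal Y\subset I$ have at most $Ce^{3q}$ points. The expected maximum over $\mathcal Y^2$ is at most $|\mathcal Y|^{2/q}\le C$ times the largest $L^q$ norm. Integrating with $|dt|=2\sigma\,d\sigma$, we get

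$$\int_{t_0}^1E\max_{y,z\in\mathcal Y}|\Gamma_{yz}-\Sigma_{yz}|\,dt\le\Lambda\varepsilon^{1/(2k)}\Big(1+\int_1^\infty x^{-2+1/(2k)}dx\Big)\le\Lambda\varepsilon^{1/(2k)}.\tag{3.8}$$

Similarly, $\|P_{t_0}w_y\|_\infty\le Ch/\sigma_0$ and $\int|P_{t_0}w_y|\,dx\le Ch$. Thus $P_{t_0}w_y\in C\sqrt\varepsilon\,\mathcal W(\sigma_0)$, and (3.5) gives

$$E\max_{y\in\mathcal Y}M_y(t_0)^2\le\Lambda\,\varepsilon\sigma_0/h=\Lambda\sqrt\varepsilon.\tag{3.9}$$

Itô's isometry for a single coordinate yields

$$h\int_{t_0}^1\Sigma_{yz}\,dt=E\big[w_y^{[k+1]}w_z^{[k+1]}\big]-E\big[(P_{t_0}w_y)^{[k+1]}(P_{t_0}w_z)^{[k+1]}\big],$$

all functions being evaluated at $X_0$. The first term is $Ew_yw_z+O(h^2)$ by (2.1). The second is $O(h\sqrt\varepsilon)$ by the two bounds on $P_{t_0}w_y$. Since $EW(y)W(z)=h^{-1}Ew_yw_z$,

$$\Big|\int_{t_0}^1\Sigma_{yz}\,dt-EW(y)W(z)\Big|\le C\sqrt\varepsilon.\tag{3.10}$$

*Step 3: reduction to a grid.* Fix $y_i$ and $z_i^\pm$. By monotone limits we may take the $z_i^\pm$ finite. Put

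$$\Theta(\xi)=\max_i\max\{\xi(y_i)-z_i^+,\ z_i^--\xi(y_i)\}.$$

For $\lambda\in\{0,1\}$ we must compare the probabilities that

$$\Theta_1=\Theta(S-D+\lambda D)\qquad\text{and}\qquad\Theta_2=\Theta(W+\lambda D)$$

are nonpositive.

If $m\le1/h$, let $\hat y_i=y_i$. Otherwise divide $I$ into at most $Ch^{-3}$ intervals of length at most $h^3$, and let $\hat y_i$ be the left end of an interval containing $y_i$. In both cases $\mathcal Y=\{\hat y_i\}$ has at most $Ce^{3q}$ points.

The processes $S-D$ and $W$ are absolutely continuous. Their derivatives are $1/h$ times the corresponding processes for the kernel $K'$. These derivatives have variance at most $C/h^2$, by (2.2) for the first and directly for the second. So for either process $\xi$,

$$E\max_i|\xi(y_i)-\xi(\hat y_i)|^2\le h^3\int_IE\,\xi'(y)^2\,dy\le Ch .$$

Let $D^\circ=E[D\mid\mathcal F_{t_0}]$. Conditioning on $\mathcal F_{t_0}$ removes the fraction $1-t_0^j\le jh$ of the variance of $\sum_nH_j(X_n)$. Each $S_j$ is a deterministic function of $y$ times this sum, and $\operatorname{Var}S_j(y)\le v$ for $j<k$. Hence

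$$E\sup_I|D-D^\circ|^2\le Chv.$$

For $x\in\mathbb R^{\mathcal Y}$, define

$$\varrho(x)=\max_i\max\{x_{\hat y_i}+\lambda D^\circ(y_i)-z_i^+,\ z_i^--x_{\hat y_i}-\lambda D^\circ(y_i)\}.$$

This is a maximum of $2|\mathcal Y|$ functions of the form $\pm x_y$ plus an $\mathcal F_{t_0}$-measurable constant. Put $M^*=M(1)-M(t_0)$ and $\eta=\varepsilon^{1/(2k)}+\lambda hv$. The last two estimates, together with (3.9) and (2.1) for $j=k$, give

$$E|\Theta_1-\varrho(M^*)|^2+E|\Theta_2-\varrho(W)|^2\le\Lambda\eta.\tag{3.11}$$

*Step 4: comparison.* Let $\delta>0$ and $\tau=\delta^{-1}\log(2|\mathcal Y|)$. Replace the maximum of the $2|\mathcal Y|$ terms in $\varrho$ by $\tau^{-1}\log\sum\exp(\tau\,\cdot)$. The resulting function $\varrho_\delta$ satisfies

$$0\le\varrho_\delta-\varrho\le\delta,\qquad\sum_y|\partial_y\varrho_\delta|\le1,\qquad\sum_{y,z}|\partial_y\partial_z\varrho_\delta|\le2\tau.$$

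Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For real $a$, let $\Phi=\chi((\varrho_\delta-a)/\delta)$. Then

$$1_{\{\varrho\le a\}}\le\Phi\le1_{\{\varrho\le a+2\delta\}},\qquad\sum_{y,z}|\partial_y\partial_z\Phi|\le Cq\delta^{-2}.$$

Let $V_t$ be a centred Gaussian vector with covariance $\int_t^1\Sigma$, independent of $B$. Let $\Psi(t,x)$ be the average of $\Phi(x+V_t)$ over $V_t$. It is $\mathcal F_{t_0}$-measurable, obeys the same bound on second derivatives, and solves

$$\partial_t\Psi+\tfrac12\sum_{y,z}\Sigma_{yz}\,\partial_y\partial_z\Psi=0.$$

Itô's formula for $\Psi(t,M(t)-M(t_0))$ gives

$$E\Phi(M^*)-E\Phi(V_{t_0})=\frac12\int_{t_0}^1E\sum_{y,z}(\Gamma_{yz}-\Sigma_{yz})\,\partial_y\partial_z\Psi\,dt.$$

By (3.8), this is at most $\Lambda\eta\delta^{-2}$ in absolute value. Interpolating linearly between the two Gaussian covariances and using (3.10), we also get $|E\Phi(V_{t_0})-E\Phi(W)|\le Cq\delta^{-2}\sqrt\varepsilon$.

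Apply these bounds with $a=\delta$ and $a=-3\delta$, and apply Chebyshev's inequality to (3.11). This gives

$$|P(\Theta_1\le0)-P(\Theta_2\le0)|\le P(|\varrho(W)|\le3\delta)+\Lambda\eta\delta^{-2}.$$

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) says the following. If a centred Gaussian vector $\xi\in\mathbb R^p$, $p\ge2$, has variances bounded below by a positive constant, then for all constants $c_i$, the variable $\max_i(\xi_i-c_i)$ falls in an interval of length $\delta$ with probability at most $C\delta\sqrt{\log p}$.

Apply it to $(W,-W)$ on $\mathcal Y$, conditionally on $\mathcal F_{t_0}$. The variances are bounded below by (A2). Hence $P(|\varrho(W)|\le3\delta)\le C\delta\sqrt q$. Taking $\delta=\eta^{1/3}$ proves (2.3) for $\lambda=0$ and (2.4) for $\lambda=1$. □

**Proof of Theorem 2.** We first show that, for some even $j_0$ and all small $h$,

$$\sum_{j=2,4,\dots,j_0}\big(a_j(y_1)/h\big)^2\ge c_0>0.$$

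Otherwise $a_j(y_1)/h\to0$ for every even $j\ge2$ along some sequence $h\to0$. The signed measures $h^{-1}w_{y_1}(x)\phi_1(x)\,dx$ have bounded total variation and a common compact support, and their masses tend to $f(y_1)$. A weak limit point $\mu$ has mass $f(y_1)>0$ and annihilates $H_j$ for every even $j\ge2$. Then $\int x^{2i}d\mu=f(y_1)(2i-1)!!$ for all $i$, which is impossible for a compactly supported measure.

Take $k\ge k_0=j_0+1$ and write $D=D_k$. For even $j$, let $v_j(N)=\sum_{n,n'\le N}r^j(n-n')$. This is a constant times the variance of $\sum_{n\le N}H_j(X_n)$, so $v_j(2N)\le4v_j(N)$. Since $r^j\ge0$, also $v_j(2N)\ge NR_j$. It follows that $\operatorname{Var}D(y_1)$ is at least a positive constant times $hR_{j_0}$.

For every $\delta>0$ we have $R_k\le\delta R_{j_0}+\#\{n:|r(n)|>\delta\}$. Hence

$$hR_k=o\big(1+\operatorname{Var}D(y_1)\big).\tag{$*$}$$

*(ii) implies (iii).* By orthogonality, $\operatorname{Var}D(y_1)$ is bounded, so $hR_k\to0$ by $(*)$. Then (2.2) shows that $S(y_i)-D(y_i)$ carries the whole limiting variance.

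*(iii) implies (i).* Again $hR_k\to0$, and it suffices to prove (i) for $S-D$. For Lipschitz $K$ this follows from (2.3), since the $W(y_i)$ are independent for small $h$ and have the required limiting variances.

In general, approximate $K$ in $L^2$ by a kernel $\tilde K$ satisfying (A3) and (A4). By (2.2) applied to $K-\tilde K$, the two versions of $S(y_i)-D(y_i)$ differ by a variable with limiting variance $f(y_i)\|K-\tilde K\|_2^2$. This can be made arbitrarily small.

*(i) implies (ii).* Each $D(y_i)$ is a polynomial of degree below $k$. By hypercontractivity and the Paley–Zygmund inequality, $|D(y_i)|$ is at least half its standard deviation with probability bounded away from zero.

Suppose that $\operatorname{Var}D(y_1)\to\infty$ along a subsequence. By (2.2) and $(*)$, $S(y_1)-D(y_1)$ has variance $o(\operatorname{Var}D(y_1))$. So $S(y_1)$ is not tight, contrary to (i). Thus $\operatorname{Var}D(y_1)$ is bounded and $hR_k\to0$.

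By (3.3) and (3.5) with $q=4$, each $S(y_i)-D(y_i)$ is bounded in $L^4$. Hence $D(y_i)$ is tight, so it is bounded in $L^2$ and therefore in $L^4$. The variables $S(y_i)^2$ are then uniformly integrable, and (ii) follows. □

For Theorem 3, a tilde denotes division by $(f(y)\int K^2)^{1/2}$.

**Lemma 3.** *Under the assumptions of Theorem 3, for every continuous function $g$ on $I$,*

$$P\Big(A_N\big(\sup_I|\tilde W+g/A_N|-B_N\big)\le x\Big)\to\exp\Big(-\frac{2e^{-x}}{|I|}\int_I\cosh g\Big).$$

*Moreover, $\sup_J(\pm\tilde W)=B_N+O_P(1/A_N)$ for each fixed subinterval $J$ of positive length.*

*Proof.* This is the classical calculation of Bickel and Rosenblatt (1973). Let

$$\xi(y)=h^{-1/2}\|K\|_2^{-1}\int K\Big(\frac{y-x}h\Big)d\beta(x),$$

and let $\vartheta$ be a Hölder exponent of $f$. The Gaussian process $\tilde W-\xi$ has standard deviation $O(h^\vartheta)$, and its increments have standard deviation $O(|y-z|^\vartheta/h)$. Dudley's bound gives

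$$E\sup_I|\tilde W-\xi|=O\big(h^\vartheta\sqrt{\log(1/h)}\big)=o(1/A_N).$$

So we may replace $\tilde W$ by $\xi$.

The process $\xi(ht)$ is stationary. Its correlation function has compact support and equals $1-t^2\|K'\|_2^2/(2\|K\|_2^2)+o(t^2)$ near zero. The joint limit theorem for the maximum and minimum of such a process (Leadbetter et al., 1983, Theorems 8.2.7 and 11.1.5) gives

$$P\Big(\sup_J\xi\le B_N+\frac{x_1}{A_N},\ \sup_J(-\xi)\le B_N+\frac{x_2}{A_N}\Big)\to\exp\Big(-\frac{|J|}{|I|}(e^{-x_1}+e^{-x_2})\Big).$$

This proves the second assertion.

For a step function $g$, remove intervals of length $Ch$ around its jumps. The supremum of $|\xi|$ over the removed set is $O_P(1)$, and the remaining pieces of $\xi$ are independent. Multiplying the limits with $x_1=x-g$ and $x_2=x+g$ proves the first assertion in this case.

Changing $g$ by at most $\delta$ in supremum norm changes the statistic by at most $\delta$. The continuous case follows. □

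**Proof of Theorem 3.** Write $D=D_k$ and choose $c_1>6k(k+1)c$, with $c$ from Theorem 1. By (2.5), $d_\infty(S-D,W)\to0$. So both assertions of Lemma 3 hold with $\tilde S-\tilde D$ in place of $\tilde W$.

Since $a_j(y)=h\int K(u)g_j(y-hu)\,du$, we have $S_j=0$ on $I$ for $j<\kappa$.

(a) By (2.1), $E\sup_ID^2\le ChR_\kappa$. Hence $\sup_I|\tilde D|=o_P(1/A_N)$, and (2.6) follows from Lemma 3 with $g=0$.

For (b) and (c), note that $\kappa<k$, that $s_N^2\asymp hR_\kappa$, and that $R_{\kappa+1}=o(R_\kappa)$. Also $a_\kappa/h\to g_\kappa$ uniformly on $I$. Let $\zeta_N$ be $\sum_{n\le N}H_\kappa(X_n)$ divided by its standard deviation. Then (2.1) gives

$$\sup_I\big|\tilde D-s_N\psi\,\zeta_N\big|=o_P(s_N),\qquad\zeta_N\xrightarrow{d}Z_\kappa.\tag{3.12}$$

(b) Here $v=O(s_N^2)=O(1)$, so $d_\infty(S,W+D)\to0$ by (2.4). By (3.12), we may replace $\Delta_N$ by $\sup_I|\tilde W+\gamma\psi\zeta_N/A_N|$, where $\zeta_N$ is independent of $W$.

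By Lemma 3 and the Lipschitz dependence on $g$, the conditional distribution function of the normalized statistic given $\zeta_N=z_N$ converges whenever $z_N\to z$. Its limit is the one in Lemma 3 with $g=\gamma\psi z$. The extended continuous mapping theorem and bounded convergence give the claim.

(c) Let $\psi^*=\max_I|\psi|$. The triangle inequality and (3.12) give

$$\Delta_N\le B_N+O_P(1/A_N)+s_N\big(\psi^*|\zeta_N|+o_P(1)\big).$$

For $0<\delta<\psi^*$, choose an interval $J$ on which $|\psi|\ge\psi^*-\delta$. The sign of $\psi$ is constant on $J$. Taking there the sign of $\psi\zeta_N$, we get

$$\Delta_N\ge\min_\pm\sup_J\big(\pm(\tilde S-\tilde D)\big)+s_N\big((\psi^*-\delta)|\zeta_N|-o_P(1)\big).$$

The first term on the right is $B_N+O_P(1/A_N)$. Since $s_NA_N\to\infty$ and $\delta$ is arbitrary, $(\Delta_N-B_N)/s_N-\psi^*|\zeta_N|\to0$ in probability.

Finally, $s_N^2A_N^2\asymp hR_\kappa\log(1/h)$. If this does not tend to zero, then $s_NA_N\to\gamma\in(0,\infty]$ along a subsequence. For finite $\gamma$, the limit in (b) is strictly smaller than $\exp(-2e^{-x})$. For $\gamma=\infty$, part (c) shows that $A_N(\Delta_N-B_N)$ is not tight. In both cases (2.6) fails. □

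**Proof for Example 2.** If a compactly supported probability measure gives every interval $J$ mass $O(|J|^{1/4})$, then its image under a Brownian path almost surely has Fourier transform $O(|t|^{-a})$ for every $a<1/4$ (Kahane, 1985, Chapter 17).

Apply this to the natural measure on a self-similar Cantor set of dimension $1/4$. Brownian paths are Hölder continuous of order $1/3$. We thus obtain a probability measure $\mu$ such that $r(n)=\int\cos(nx)\,\mu(dx)=O(n^{-2/9})$, and whose support is covered, for every $N$, by $O(N^{3/4})$ disjoint intervals of length $1/N$.

Here $hR_1=O(N^{7/9-4/5})$ and $T=O(q^{9/2})$. So (2.3) with $k=1$ gives $d_\infty(S,W)\to0$.

Represent $X_n=\int\cos(nx)\,d\beta_1+\int\sin(nx)\,d\beta_2$, with independent white noises of control measure $\mu$. On each covering interval, replace the integrands by their Taylor polynomials of degree $\lceil\log N\rceil$. For $n\le N$ the error is $O(N^{-10})$, and the resulting vector lies in a fixed subspace of dimension $O(N^{3/4}\log N)$.

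Take an $N^{-3}$-net of the ball of radius $2N$ in that subspace. With probability tending to one, $(X_1,\dots,X_N)$ is within Euclidean distance $N^{-2}$ of this net, which has $\exp(O(N^{3/4}\log^2N))$ points.

The map from the sample to $S$, with the supremum norm, is Lipschitz with constant $Ch^{-3/2}=CN^{6/5}$. So with probability tending to one, $S$ is within distance $1$ of one of $\exp(O(N^{3/4}\log^2N))$ fixed functions.

On the other hand, $W'$ has independent values, with variances bounded below, at a number of points of order $N^{4/5}$. For fixed $a$, it lies within distance $a+1$ of a given function with probability at most $\exp(-c_aN^{4/5})$, where $c_a>0$. A union bound gives $P(\sup_I|S-W'|\le a)\to0$. □
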